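# One Sign Pattern Suffices: A Short Convergence Proof for the Normalised Graph 1-Laplacian Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph energies based on the 1-Laplacian are used to partition data and to infer pseudo-labels. The main theoretical result of Aviles-Rivero et al. for their CREPE model states that a semi-explicit scheme for such an energy converges to a non-constant steady point. Their argument refers to an earlier convergence theorem and yields a convergent subsequence. We give a short, self-contained proof that the whole sequence converges, and in fact that it is constant after finitely many steps. The proof uses one inequality twice. At the new iterate, the inequality gives the usual descent estimate. At an old iterate whose edge signs recur, it shows that the descent has already ended. The result holds for every step size, every choice of subgradients and every seminorm in the denominator of the Rayleigh quotient.

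**Index Terms.** Graph 1-Laplacian, Rayleigh quotient, finite termination, semi-supervised learning.

## 1 Introduction

When labels are scarce, a similarity graph on the data supplies much of the information that a classifier needs. A common approach is to look for a function on the nodes that varies little along heavy edges, and then to threshold it. Measuring the variation in the $\ell_1$ norm favours sharp partitions. It also leads to a non-smooth and non-convex problem: the minimisation of a quotient $J/H$, where $J$ is a graph total variation and $H$ is typically a norm.

Aviles-Rivero et al. [1] build their pseudo-labelling method on a degree-normalised version of this problem. They minimise the quotient with a scheme adapted from Feld et al. [2], and their main result [1, Proposition 3] is that the iterates converge to a non-constant steady point. Their proof shows that consecutive iterates become close, and then appeals to [2, Theorem 2.1] for convergence along a subsequence. Since vanishing steps do not force a sequence to converge, the full statement needs a further argument.

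We show that this argument can be shorter than the passage to a subsequential limit, and can replace it. The reason is that the subdifferential of $J$ sees only the signs of the differences along the edges.

**Contributions.**

- We prove the convergence theorem of [1] for the whole sequence, from the definition of a subgradient and the pigeonhole principle (Propositions 1–3).
- The same proof shows that the steady point is reached in finitely many steps, and allows $H$ to be any seminorm.
- We recover the multi-class estimates of [1] from the same computation (Proposition 4).

## 2 Related Work

Existing guarantees for schemes of this kind fall into three groups.

**Convergence of Subsequences.** Hein and Bühler [3] introduced an inverse power method for the graph 1-Laplacian. Bresson et al. [4] analysed a normalised explicit–implicit scheme for the ratio cut. Through a chain of closedness lemmas for set-valued maps, they showed that its accumulation points are critical, leaving open the possibility of a continuum of such points. Related schemes are analysed in [2], [5], and the recent power method of [6] also comes with a subsequential guarantee.

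**Convergence of the Whole Sequence.** For proximal methods in fractional programming, the standard route adds the Kurdyka–Łojasiewicz (KL) property and regularity assumptions on the denominator [7], [8]. Qi et al. [9] study essentially the normalised iteration considered here. They obtain subsequential convergence in general, and convergence of the whole sequence for a class of graph Fourier mode problems.

**Finite Termination and Comparison to our Work.** Deriving finite termination from polyhedrality is a classical idea. It appears in polyhedral difference-of-convex programming [10], and in the linear programming iteration of Späth and Watson for $\ell_1$ minimisation on the sphere [11], [12]. The closest result we know is due to Chen, Pan and Qi [13]. In a study of KL exponents, they prove finite termination of a different proximal iteration, with tangent-space subproblems, for $\ell_1$ minimisation on the Euclidean sphere.

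Our descent estimate is not new: it is a compact form of [1, Proposition 2] and [4, Lemma 1]. Our contribution is the proof of Proposition 3, which tests late steps against one fixed earlier iterate. It needs no accumulation points of iterates or subgradients, no closedness of subdifferentials and no KL inequality. We know of no earlier proof that the whole sequence converges for an arbitrary norm $H$.

## 3 Preliminaries

**Problem Statement.** Consider a graph with $n$ nodes, $m$ edges, symmetric weights $w_{xy}\ge 0$ and degrees $d(x)=\sum_y w_{xy}>0$. The normalised 1-Laplacian energy of $u\in\mathbb R^n$ is

$$
J(u)=\|Au\|_1,\qquad (Au)_{xy}=w_{xy}\left(\frac{u(x)}{d(x)}-\frac{u(y)}{d(y)}\right),\tag{1}
$$

where $A$ has one row per edge. This is the matrix $WD^{-1}$ of [1], and it satisfies $Ad=0$.

Let $H$ be a seminorm on $\mathbb R^n$, that is, a finite, convex and absolutely one-homogeneous function. This includes all norms and the balancing term $\|u-\operatorname{median}(u)\|_1$. The quotient to be minimised is $R(u)=J(u)/H(u)$, defined where $H(u)>0$. We write $\|\cdot\|$ for the Euclidean norm and $P$ for the orthogonal projection onto $d^\perp$. In the notation of [1], $Pq=q-\tilde q$.

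**Subdifferential.** If $N$ is a seminorm and $p\in\partial N(u)$, then

$$
\langle p,v\rangle\le N(v)\ \text{ for all }v,\qquad \langle p,u\rangle=N(u).\tag{2}
$$

Indeed, $\langle p,v\rangle\le N(u+v)-N(u)\le N(v)$, and the first of these inequalities at $v=-u$ gives $\langle p,u\rangle\ge N(u)$.

Fix $K$ such that $J(v),H(v)\le K\|v\|$ for all $v$. Taking $v=p$ in (2) shows that every subgradient of $J$ or $H$ has norm at most $K$. We also need two standard facts about $J$.

**Proposition 1.** *Every subgradient of $J$ is orthogonal to $d$. The set $\partial J(u)$ depends only on the sign pattern $\operatorname{sign}(Au)\in\{-1,0,1\}^m$.*

*Proof.* For the first claim, take $v=\pm d$ in (2) and use $J(\pm d)=0$. If $u$ and $v$ have the same sign pattern, then $J(u+h)-J(u)=J(v+h)-J(v)$ for all small $h$, because this holds edge by edge. These local increments determine the subdifferential of a convex function. ∎

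**Steady Points.** As in [1], a point $u$ with $H(u)>0$ is *steady* if

$$
R(u)\,Pq\in\partial J(u)\quad\text{for some }q\in\partial H(u).\tag{3}
$$

For $H=\|\cdot\|$ and a unit vector $u\perp d$, this is the eigenvalue relation $R(u)u\in\partial J(u)$.

## 4 Finite Convergence of the 1-Laplacian Scheme

We first prove the convergence theorem, and then treat the multi-class estimates.

*Core Idea.* Suppose that the trajectory returns to the sign pattern of an earlier iterate $u_j$. The step that brings it there must have length at least proportional to the decrease of $R$ since time $j$. The steps tend to zero, so infinitely many returns are possible only if $R$ has not decreased at all.

### 4.1 Convergence Analysis

Fix a step size $\tau>0$ and write $R_k=R(u_k)$. The scheme of [1] chooses any $q_k\in\partial H(u_k)$ and sets

$$
\begin{aligned}
u_{k+1/2}&=u_k+\tau s_k, & s_k&=R_kPq_k-\phi_k,\quad \phi_k\in\partial J(u_{k+1/2}),\\
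u_{k+1}&=u_{k+1/2}/\|u_{k+1/2}\|.
\end{aligned}\tag{4}
$$

Given $q_k$, the first line has a unique solution, since it is the optimality condition of the strongly convex function

$$
u\mapsto \frac1{2\tau}\|u-u_k\|^2-R_k\langle Pq_k,u\rangle+J(u).
$$

We assume that $\langle u_0,d\rangle=0$, as in [1], and that $H(u_0)>0$, so that $R_0$ is defined.

**Proposition 2.** *The scheme (4) is defined for all $k$, with $H(u_k)>0$, and it satisfies:*

1. $\langle u_{k+1},d\rangle=0$;
2. $\|u_{k+1/2}\|\ge\|u_k\|$;
3. $\tau\|s_k\|^2\le H(u_{k+1/2})\,(R_k-R_{k+1})$, *and in particular* $R_{k+1}\le R_k$;
4. $H(u_{k+1/2})\le\kappa$ *for a constant $\kappa$ independent of $k$.*

*Proof.* Assume inductively that $u_k\perp d$ and $H(u_k)>0$. By Proposition 1, $s_k\perp d$, so $u_{k+1/2}\perp d$. For any $v\perp d$ we have

$$
\langle s_k,v\rangle=R_k\langle q_k,v\rangle-\langle\phi_k,v\rangle .
$$

Applying (2) to the two terms gives

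$$
\langle s_k,u_k\rangle\ge R_kH(u_k)-J(u_k)=0,\tag{5}
$$

$$
\langle s_k,v\rangle\le R_kH(v)-J(v)\qquad\text{if }v\perp d\text{ and }\phi_k\in\partial J(v).\tag{6}
$$

By (5), $\|u_k+\tau s_k\|\ge\|u_k\|>0$. Hence $u_{k+1}$ is defined, and statements 1 and 2 hold.

Now take $v=u_{k+1/2}$ in (6) and subtract (5):

$$
\tau\|s_k\|^2\le R_kH(u_{k+1/2})-J(u_{k+1/2}).
$$

If $H(u_{k+1/2})$ were zero, this would force $s_k=0$ and thus $H(u_k)=0$. So $H(u_{k+1})>0$, which completes the induction. Since $R$ is invariant under scaling, the last display is statement 3.

Finally, $\|s_k\|\le K(R_0+1)$ for all $k$, and $\|u_k\|=1$ for $k\ge1$. The points $u_{k+1/2}$ are therefore bounded, which gives statement 4. ∎

A second use of (6) gives the main result.

**Proposition 3 (Main theorem).** *The sequence $(u_k)$ converges to a non-constant steady point $u^*$. More precisely, $u_k=u^*$ for all sufficiently large $k$, and $u^*$ has both positive and negative entries.*

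*Proof.* By Proposition 2, $R_k$ decreases to a limit $R_\infty\ge0$, and

$$
\tau\|s_k\|^2\le\kappa\,(R_k-R_{k+1}).\tag{7}
$$

In particular, $s_k\to0$.

There are finitely many sign patterns, so some iterate $u_j$ with $j\ge1$ has the same pattern as $u_{k+1}$ for infinitely many $k$. For these $k$, Proposition 1 gives $\phi_k\in\partial J(u_{k+1/2})=\partial J(u_j)$. We may therefore take $v=u_j$ in (6):

$$
\langle s_k,u_j\rangle\le H(u_j)\,(R_k-R_j).
$$

Letting $k\to\infty$ along these indices yields $R_j\le R_\infty$. Hence $R_k=R_j$ for all $k\ge j$. By (7), $s_k=0$ for all $k\ge j$, and since $\|u_j\|=1$, the sequence stays at $u^*:=u_j$.

The equation $s_j=0$ reads $R(u^*)Pq_j=\phi_j\in\partial J(u^*)$, which is (3). Finally, $u^*$ is non-zero and orthogonal to the positive vector $d$, so it has entries of both signs. ∎

### 4.2 The Multi-Class Flow

The multi-class estimates [1, Proposition 4] are independent of the main theorem, but follow from the computation in Proposition 2.

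Let $H$ be a norm and set $R(0)=0$, so that $J=RH$ everywhere. For $\mathbf u=(u^1,\dots,u^L)$, let $C$ be the subspace defined by $\sum_l u^l=0$. Given $q_k^l\in\partial H(u_k^l)$, the flow is

$$
\mathbf u_{k+1/2}=\operatorname*{argmin}_{\mathbf u\in C}\ \frac{\|\mathbf u-\mathbf u_k\|^2}{2\tau}+\sum_l\Big(J(u^l)-R(u_k^l)\langle Pq_k^l,u^l\rangle\Big),
$$

followed by $\mathbf u_{k+1}=\mathbf u_{k+1/2}/\|\mathbf u_{k+1/2}\|$.

**Proposition 4.** *Let $\mathbf u_0\in C$ be a unit vector with $u_0^l\perp d$ for every $l$. There is a constant $\kappa'$ such that, for all $k$:*

1. $u_k^l\perp d$ *for every* $l$;
2. $1=\|\mathbf u_k\|\le\|\mathbf u_{k+1/2}\|\le\kappa'$;
3. $\sum_l H(u_{k+1}^l)\big(R(u_k^l)-R(u_{k+1}^l)\big)\ge\|\mathbf u_{k+1}-\mathbf u_k\|^2/(\tau\kappa')$.

*Proof.* By optimality, $\mathbf s=(\mathbf u_{k+1/2}-\mathbf u_k)/\tau$ is the orthogonal projection onto $C$ of a vector $\mathbf g$ with components

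$$
g^l=R(u_k^l)Pq_k^l-\phi^l,\qquad \phi^l\in\partial J(u_{k+1/2}^l).
$$

Each $g^l$ is orthogonal to $d$, and the projection subtracts their mean. Thus statement 1 is preserved at each step.

Since $\langle\mathbf s,\mathbf v\rangle=\sum_l\langle g^l,v^l\rangle$ for $\mathbf v\in C$, we can apply (2) class by class, as in (5) and (6). This gives

$$
\langle\mathbf s,\mathbf u_k\rangle\ge0,\qquad
\tau\|\mathbf s\|^2\le\sum_l H(u_{k+1/2}^l)\big(R(u_k^l)-R(u_{k+1}^l)\big).\tag{8}
$$

The first inequality gives the lower bound in statement 2. As $H$ is a norm, $R$ is bounded. Hence $\mathbf g$ and $\mathbf s$ are bounded uniformly in $k$, which gives the upper bound.

The point $\mathbf u_{k+1}$ is the projection of $\mathbf u_{k+1/2}$ onto the unit ball, so $\|\mathbf u_{k+1}-\mathbf u_k\|\le\tau\|\mathbf s\|$. Dividing the second inequality of (8) by $\|\mathbf u_{k+1/2}\|\le\kappa'$ proves statement 3. ∎

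## 5 Discussion

**Is the Initial Condition Needed?** It cannot simply be dropped. On a regular graph, a constant unit vector $u_0$ has $J(u_0)=0$, and for any norm $H$ the scheme stays at this constant vector.

**Is the $\ell_1$ Structure Needed?** Finite termination can fail without it. On a connected graph, replace $J$ by $u\mapsto\|Au\|$ and take $H=\|\cdot\|$. The steady points in $d^\perp$ are then eigenvectors of $A^\top A$, and a step has the form

$$
(I+a_kA^\top A)\,u_{k+1}=b_ku_k,\qquad a_k,b_k>0.
$$

Thus $u_{k+1}$ is an eigenvector only if $u_k$ is, and a trajectory that does not start at a steady point never reaches one.

**Overall Remarks.** As in [1], the convergence theorem concerns the binary scheme with exactly solved subproblems. Our proof gives no bound on the stopping index, and does not assert that the limit minimises $R$. For the multi-class flow we claim only the estimates of Proposition 4.

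## 6 Conclusion

The convergence of the normalised 1-Laplacian scheme follows from the two inequalities (5) and (6), together with the finiteness of the set of sign patterns. The argument proves the main theorem of [1] for the whole sequence, and shows that the scheme reaches its steady point after finitely many steps.
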